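# Sharp transfer of convergence rates between implicit and explicit algorithms for monotone inclusion, fixed point and minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the rates of norm convergence of the implicit and explicit viscosity schemes for a nonexpansive mapping in a Hilbert space. This covers, for a constant step size, the schemes for common solutions of a monotone inclusion and a fixed point problem. For a constant anchor and the weights $1/(n+2)$, an implicit rate $O(t^\mu)$ with $0<\mu\le1$ gives the explicit rate $O(n^{-3\mu/4})$, and $O(n^{-5\mu/6})$ for proximal mappings. Conversely, an explicit rate $O(n^{-\nu})$ with $0<\nu<1$ gives the implicit rate $O(t^{2\nu/3})$. All three exponents are best possible. We also determine the exponent that replaces $3\mu/4$ for every nonincreasing weight sequence that tends to zero not too quickly. As an application, on minimum norm problems with implicit rate $O(t^\mu)$, no power-law weights are optimal, whereas suitable piecewise constant weights attain the best order possible for deterministic algorithms.

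**MSC:** 47H05; 47H09; 47J25; 40E05; 90C25

**Keywords:** viscosity approximation; Halpern iteration; maximal monotone operator; rate of convergence; Tauberian theorem; minimum norm problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of a mapping $T$. Suppose that $T:C\to C$ is strictly pseudocontractive, $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $B$ is maximal monotone with domain in $C$. We seek a point of

$$F(T)\cap(A+B)^{-1}0. \tag{1.1}$$

Choose $a\in[0,1)$ so that $S=aI+(1-a)T$ is nonexpansive, fix $\lambda\in(0,2\alpha)$, and put

$$W=S(I+\lambda B)^{-1}(I-\lambda A).$$

For this constant step size and a contraction $f:C\to C$, the implicit and explicit schemes of Jung [1] are

$$z_t=tf(z_t)+(1-t)Wz_t, \tag{1.2}$$

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+(1-\alpha_n-\beta_n)Wx_n. \tag{1.3}$$

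If the set (1.1) is nonempty then, under the usual conditions on the coefficients, both converge strongly to the same point $p$ of it [1]. The mapping $W$ is nonexpansive, and every nonexpansive self-mapping of $C$ arises in this way.

The pairing of (1.2) with (1.3) goes back to Browder [2] and Halpern [3]; see also [4–7]. Only (1.3) can be run directly, and its convergence is commonly deduced from that of (1.2). We ask how much of the *speed* of one scheme passes to the other.

For the residual $\|x_n-Wx_n\|$, the optimal rate is known to be $O(1/n)$ [8–10]. The error $\|x_n-p\|$ has no uniform rate. The available results include rates of metastability [11, 12] and rates under error bounds [13]. Two direct comparisons of the schemes are also known. The argument of Lions [14] bounds the distance between them in terms of $(\alpha_n-\alpha_{n+1})/\alpha_n^2$, which does not tend to zero for $\alpha_n=1/(n+2)$. Ziliotto [15] proved a Tauberian theorem for nonexpansive operators by freezing the parameter on short time intervals. For these weights, that method transfers rates with the loss of a square root.

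Consider the basic case $f\equiv u=x_0$, $\beta_n=0$, $\alpha_n=1/(n+2)$. If $W$ is linear, $z_t$ and $x_n$ are the Abel and Cesàro means of $\{W^nu\}$, and their power rates agree (see [16, 17]). We show that this fails for nonlinear mappings and find the exact loss. For $0<\mu\le1$ and $0<\nu<1$, the best possible implications are as follows.

| Class of $W$ | Implicit error $O(t^\mu)$ gives explicit error | Explicit error $O(n^{-\nu})$ gives implicit error |
|---|---|---|
| linear (classical) | $O(n^{-\mu})$ | $O(t^{\nu})$ |
| proximal | $O(n^{-5\mu/6})$ | $O(t^{2\nu/3})$ |
| nonexpansive | $O(n^{-3\mu/4})$ | $O(t^{2\nu/3})$ |

More generally, for nonincreasing weights that do not decay too quickly, a counting function of the weights determines the worst-case loss from (1.2) to (1.3) up to a logarithm (Theorems 3.1 and 3.4). In Section 4 we deduce that all power-law weights, including those that are optimal for the residual, are polynomially suboptimal for the error on the class of problems with a given implicit power rate. Weights that are halved from time to time are optimal on that class.

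The proofs use three ideas from elsewhere. The interpolation in Theorem 3.1 is akin to the transportation formula for enlargements of monotone operators [18]. Our partitions are of the kind used by Birman and Solomyak [19]. Cominetti, Peypouquet and Sorin [20] destroyed the convergence of a Tikhonov flow by combining a rotation with an oscillating parameter. Our weights are monotone, so the oscillation has to be produced by the operator itself.

## 2 Preliminaries and lemmas

From now on, $W:C\to C$ is any nonexpansive mapping with $F(W)\ne\emptyset$, the mapping $f:C\to C$ has Lipschitz constant $l\in[0,1)$, and $x_0\in C$. The net $\{z_t\}_{0<t\le1}$ is bounded and converges strongly, as $t\to0$, to the unique $p$ with $p=P_{F(W)}f(p)$ [2, 6, 7]. We write $\lesssim$ and $\asymp$ for inequalities up to constants independent of the running indices and of $t$.

Put $t_n=\alpha_n/(1-\beta_n)$ and $Q_t=tf+(1-t)W$. Then (1.3) reads

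$$x_{n+1}=\beta_nx_n+(1-\beta_n)Q_{t_n}x_n .$$

We call the $t_n$ the *weights* and always assume:

(C1) $1>t_0\ge t_1\ge\cdots>0$, $t_n\to0$, and $0\le\beta_n\le d<1$;

(C2) there are $c,L>0$ such that $\exp\bigl(-\sum_{i=m}^{n-1}\alpha_i\bigr)\le L(t_n/t_m)^c$ whenever $m\le n$.

Condition (C2) says that the starting point is forgotten at a polynomial rate. By *power weights* we mean

$$t_n=\sigma(n+n_0)^{-\theta},\qquad \sigma,n_0>0,\quad 0<\theta\le1,$$

and for these we put $\kappa=(1-\theta)/\theta$. They satisfy $t_n-t_{n+1}\asymp t_n^{2+\kappa}$. Condition (C2) holds with $c=(1-d)\sigma$ if $\theta=1$, and with every $c$ if $\theta<1$.

We divide time into *epochs* $E_j=\{N_j,\dots,N_{j+1}-1\}$ by setting

$$N_0=0,\qquad \tau_j=t_{N_j},\qquad N_{j+1}=N_j+\lceil1/\tau_j\rceil .$$

Then $1\le|E_j|\tau_j\le2$. Hence (C2) gives $\tau_{j+1}\asymp\tau_j$, and so $\sum_{n\in E_j}\alpha_n\ge\delta_0$ for some $\delta_0>0$.

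For an interval $I$ of integers, let

$$\omega(I)=|I|\Bigl(\max_{n\in I}t_n-\min_{n\in I}t_n\Bigr).$$

For $\varepsilon>0$, let $K_j(\varepsilon)$ be the least positive integer $k$ such that $E_j$ can be partitioned into at most $k$ intervals, each with $\omega(I)\le\varepsilon k^2$.

**Lemma 2.1** *With $\eta_j=1-\tau_{j+1}/\tau_j$, we have $K_j(\varepsilon)\le2+2(\eta_j/\varepsilon)^{1/4}$.*

*Proof* Let $r$ be the least positive integer with $r^4\ge\eta_j/\varepsilon$. If $r\ge|E_j|$, use singletons. Otherwise cut $E_j$ into at most $r$ intervals of size at most $2|E_j|/r$. With at most $r-1$ further cuts, the weights vary by at most $\eta_j\tau_j/r$ on each piece. Each piece then has $\omega(I)\le4\eta_j/r^2\le\varepsilon(2r)^2$. □

**Lemma 2.2** *Let $0<\nu<bc$ and $e_n\ge0$. Suppose that, for all large $j$ and $N_j\le n\le N_{j+1}$,*

$$e_n\le\exp\Bigl(-b\sum_{i=N_j}^{n-1}\alpha_i\Bigr)e_{N_j}+O(\tau_j^\nu).$$

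*Then $e_n=O(t_n^\nu)$.*

*Proof* Write $b=\nu/c+(b-\nu/c)$. For $m<j$, (C2) gives

$$\tau_m^\nu\exp\Bigl(-b\sum_{i=N_{m+1}}^{N_j-1}\alpha_i\Bigr)\lesssim\tau_j^\nu\, e^{-(b-\nu/c)\delta_0(j-m)}.$$

Iterating the hypothesis and summing a geometric series, we obtain $e_{N_j}\lesssim\tau_j^\nu$. One more use of the hypothesis covers the remaining indices. □

Put $q_n=1-(1-l)\alpha_n$, $z_0=p$ and $v_t=f(z_t)-Wz_t$ for $0\le t\le1$. Note that $\|v_t-v_s\|\le2\|z_t-z_s\|$.

**Lemma 2.3** *For $0<t\le1$, $0\le s\le t$ and $n\ge0$,*

$$\|x_{n+1}-z_t\|^2\le q_n^2\|x_n-z_t\|^2+2(1-\beta_n)(t_n-t)\langle v_t,x_{n+1}-z_t\rangle, \tag{2.1}$$

$$\langle v_t,z_t-z_s\rangle\ge0. \tag{2.2}$$

*Proof* Since $Q_{t_n}z_t-z_t=(t_n-t)v_t$, we have

$$x_{n+1}-z_t=\bigl[\beta_n(x_n-z_t)+(1-\beta_n)(Q_{t_n}x_n-Q_{t_n}z_t)\bigr]+(1-\beta_n)(t_n-t)v_t .$$

The bracket has norm at most $q_n\|x_n-z_t\|$, so (2.1) follows from $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. The same computation for the identity $z_s=Q_sz_s$ gives $(s-t)\langle v_t,z_s-z_t\rangle\ge0$. This proves (2.2) for $s>0$, and $s=0$ follows by taking the limit. □

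## 3 Iterative schemes

### 3.1 From the implicit algorithm to the explicit algorithm

**Theorem 3.1** *Let $0<\nu\le\mu\le1$ and $\nu<(1-l)c$. Suppose that*

$$K_j(\tau_j^\mu)=O(\tau_j^{\nu-\mu}). \tag{3.1}$$

*If $\|z_t-p\|\le\Lambda t^\mu$ for all $t\in(0,1]$, then $\|x_n-p\|=O(t_n^\nu)$. The constant depends on $W$, $f$ and $x_0$ only through $\Lambda$, $l$ and upper bounds for $\|x_0-p\|$ and $\|v_0\|$.*

*Proof* Fix $j$ and put $\varepsilon=\Lambda\tau_j^\mu$ and $k=K_j(\tau_j^\mu)$. Take a partition of $E_j$ as in the definition of $k$, and let $\omega_*$ be the largest $\omega(I)$. Then

$$\omega_*\le\tau_j^\mu k^2,\qquad \sum_I\omega(I)\le|E_j|\tau_j\le2 .$$

Step 1. We compare $x_n$ with a polygonal approximation of the net. Let $s\ge s'$ be the first and last weights on a piece $I$, and put

$$\Delta_I=s-s',\qquad g_I=\langle v_s,z_s-z_{s'}\rangle\ge0 .$$

For $n\in I$, write $t_n=(1-b_n)s+b_ns'$ with $b_n\in[0,1]$ nondecreasing. Define

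$$\zeta_n=(1-b_n)z_s+b_nz_{s'},\qquad r_n=\|x_n-\zeta_n\|,\qquad r_n'=\|x_{n+1}-\zeta_n\|.$$

Add (2.1) for $t=s$ and $t=s'$ with coefficients $1-b_n$ and $b_n$, and use

$$(1-b_n)\|x-z_s\|^2+b_n\|x-z_{s'}\|^2=\|x-\zeta_n\|^2+b_n(1-b_n)\|z_s-z_{s'}\|^2 .$$

Since $q_n\le1$, we obtain

$$r_n'^2\le q_n^2r_n^2+2(1-\beta_n)b_n(1-b_n)\Delta_I\bigl[g_I+\langle v_{s'}-v_s,x_{n+1}-z_{s'}\rangle\bigr].$$

The bracket is at most $g_I+4\varepsilon(r_n'+2\varepsilon)$. With $A_n=\Delta_I(g_I/2+4\varepsilon^2)$, this gives $r_n'^2\le q_n^2r_n^2+A_n+2\varepsilon\Delta_Ir_n'$. Therefore

$$r_n'\le(q_n^2r_n^2+A_n)^{1/2}+2\varepsilon\Delta_I. \tag{3.2}$$

Step 2. We bound the accumulated errors. The first and last weights of the pieces form a nonincreasing list with at most $2k$ entries. For consecutive entries $s\ge s'$, (2.2) gives

$$0\le\langle v_s,z_s-z_{s'}\rangle\le\langle v_0,z_s-z_{s'}\rangle+4\varepsilon^2 .$$

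The inner products on the right telescope. Thus $\sum_Ig_I\le2\varepsilon\|v_0\|+8k\varepsilon^2$, and

$$\sum_{n\in E_j}A_n\le\omega_*\bigl(\varepsilon\|v_0\|+8k\varepsilon^2\bigr). \tag{3.3}$$

On each piece, $\zeta_n$ moves monotonically along a segment of length at most $2\varepsilon$. Between pieces it jumps by at most $2\varepsilon$. Its total variation on $E_j$ is therefore at most $(4k-2)\varepsilon$.

Step 3. We iterate (3.2), using $r_{n+1}\le r_n'+\|\zeta_{n+1}-\zeta_n\|$ and the inequality $((x+y)^2+z)^{1/2}\le x+(y^2+z)^{1/2}$ for $x,y,z\ge0$. Since $\|\zeta_n-p\|\le\varepsilon$, we get, for $N_j\le n\le N_{j+1}$,

$$\|x_n-p\|\le\Bigl(\prod_{i=N_j}^{n-1}q_i\Bigr)\|x_{N_j}-p\|+4k\varepsilon+4\varepsilon+\Bigl(\sum_{i\in E_j}A_i\Bigr)^{1/2}.$$

By (3.3) and $\omega_*\le2$, the last three terms add up to at most

$$12k\varepsilon+(\omega_*\varepsilon\|v_0\|)^{1/2}\lesssim k\tau_j^\mu\lesssim\tau_j^\nu .$$

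This holds for every $j\ge0$, with the stated dependence of the constant. Lemma 2.2 with $b=1-l$ completes the proof. □

By Lemma 2.1, condition (3.1) always holds for $\nu=3\mu/4$. For power weights we have $\eta_j\lesssim\tau_j^\kappa$, which gives the following.

**Corollary 3.1** *Take power weights and $0<\mu\le1$, and suppose that*

$$\nu=\min\{\mu,(3\mu+\kappa)/4\}<(1-l)c .$$

*If $\|z_t-p\|=O(t^\mu)$, then $\|x_n-p\|=O(t_n^\nu)$.*

The case $\mu\le\kappa$ also follows from the argument of [14]. For convex minimization the loss is smaller.

**Theorem 3.2** *Let $C=H$ and $W=\operatorname{prox}_g=(I+\partial g)^{-1}$, where $g$ is proper, convex and lower semicontinuous. Take $f\equiv u$, $\beta_n=0$, power weights and $0<\mu\le1$, and suppose that*

$$\nu=\min\{\mu,(5\mu+\kappa)/6\}<c .$$

*If $\|z_t-p\|=O(t^\mu)$, then $\|x_n-p\|=O(t_n^\nu)$.*

*Proof* By Corollary 3.1 we may assume $\mu>\kappa$, and by translation $p=0$. Put

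$$\varphi(y)=\tfrac12\|y-u\|^2,\qquad G_n=g+t_n\varphi,\qquad y_n=Wx_n,\qquad \zeta_n=Wz_{t_n}.$$

Then $\zeta_n$ minimizes $G_n$ and $\|\zeta_n\|\lesssim t_n^\mu$. Comparing the minimality of $\zeta_n$ and $\zeta_{n+1}$ shows that $\varphi(\zeta_n)$ is nondecreasing. Let $D_n=G_n(y_{n+1})-G_n(\zeta_n)\ge0$.

The point $y_{n+1}$ minimizes the $1$-strongly convex function $G_n+\frac{1-t_n}2\|\cdot-y_n\|^2$. Testing at $\zeta_n$ and at $y_n$ gives

$$2D_n+\|y_{n+1}-\zeta_n\|^2\le(1-t_n)\|y_n-\zeta_n\|^2, \tag{3.4}$$

$$D_n+\tfrac12\|y_{n+1}-y_n\|^2\le G_n(y_n)-G_n(\zeta_n). \tag{3.5}$$

Below, $n$ is large.

Step 1. We estimate the distance. Fix $\delta>0$ so that $b=2-4\delta$ satisfies $2\nu<bc$. Nonexpansiveness gives $\|y_{n+1}-\zeta_n\|^2\le(1-t_n)^2\|y_n-\zeta_n\|^2$. Adding $1-\delta$ times this to $\delta$ times (3.4), we get

$$\|y_{n+1}-\zeta_n\|^2+2\delta D_n\le\bigl(1-(2-2\delta)t_n\bigr)\|y_n-\zeta_n\|^2 .$$

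Since $\|y-\zeta\|^2\ge(1-\delta)\|y\|^2-\|\zeta\|^2/\delta$, it follows that

$$\|y_{n+1}\|^2+2\delta D_n\le(1-bt_n)\|y_n\|^2+2\|\zeta_n\|\|y_{n+1}-y_n\|+O(t_n^{1+2\mu}). \tag{3.6}$$

Step 2. We estimate the energy. Put

$$M_n=\bigl\lceil t_n^{-1+(\mu-\kappa)/3}\bigr\rceil,\qquad m=n-1-M_n,\qquad \Delta_n=t_{n-1}-t_n .$$

Then $t_nM_n\to0$, $M_n=o(n)$ and $M_n\le M_{n-1}+1$. The minimality of $\zeta_{n-1}$ and $\zeta_m$ gives

$$G_n(y_n)-G_n(\zeta_n)\le D_{n-1}+\Delta_n\bigl(\varphi(\zeta_n)-\varphi(y_n)\bigr),$$

$$(t_m-t_{n-1})\bigl(\varphi(\zeta_m)-\varphi(y_n)\bigr)\le D_{n-1}.$$

The sequence $\{t_n\}$ is convex, so $t_m-t_{n-1}\ge M_n\Delta_n$. With $\Gamma_n=\varphi(\zeta_n)-\varphi(\zeta_m)\ge0$, (3.5) yields

$$D_n+\tfrac12\|y_{n+1}-y_n\|^2\le(1+1/M_n)D_{n-1}+\Delta_n\Gamma_n. \tag{3.7}$$

Step 3. We combine the two estimates. Let $\Phi_n=\|y_n\|^2+\frac\delta2(M_{n-1}+4)D_{n-1}$. Add $\delta M_n/2$ times (3.7) to (3.6), and absorb the product of norms by Young's inequality. Since $M_n+1\le(1-bt_n)(M_{n-1}+4)$, we obtain

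$$\Phi_{n+1}\le(1-bt_n)\Phi_n+O\bigl(t_n^{2\mu}/M_n+M_nt_n^{2+\kappa}\Gamma_n\bigr).$$

Let $M=\max_{n\in E_j}M_n$. Each increment $\varphi(\zeta_{i+1})-\varphi(\zeta_i)$ occurs in at most $M+1$ of the $\Gamma_n$ with $n\in E_j$. For all indices involved, $|\varphi(\zeta_i)-\varphi(0)|\lesssim\tau_j^\mu$. Hence $\sum_{n\in E_j}\Gamma_n\lesssim M\tau_j^\mu$, and the error terms over $E_j$ add up to

$$O\bigl(\tau_j^{2\mu-1}/M+M^2\tau_j^{2+\kappa+\mu}\bigr)=O(\tau_j^{2\nu}).$$

Lemma 2.2 gives $\Phi_n=O(t_n^{2\nu})$. Finally, $\|x_{n+1}\|\le t_n\|u\|+\|y_n\|$. □

### 3.2 From the explicit algorithm to the implicit algorithm

**Theorem 3.3** *Suppose that $1/t_{n+1}-1/t_n\le Dt_n^\kappa$ for all $n$, for some $D>0$ and $\kappa\ge0$, as is the case for power weights. If $\|x_n-p\|=O(t_n^\nu)$ with $0<\nu\le1$, then*

$$\|z_t-p\|=O\bigl(t^{\min\{\nu,(2\nu+\kappa)/3\}}\bigr).$$

*Proof* For small $t$, choose $m$ with $t_{m+1}<t\le t_m$, and put

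$$\delta=\frac1{4D}\min\{1,t^{(\nu-\kappa)/3}\},\qquad M=\lceil\delta/t\rceil\le2\delta/t .$$

From $1/t<1/t_0+D(m+1)$ we get $M\le m+1$. For $m-M<n\le m$ we have $1/t_n\ge1/t-DM\ge1/(2t)$, and hence

$$0\le t_n-t\le2t^2MD(2t)^\kappa\lesssim\delta t^{1+\kappa}.$$

Let $\rho=\|z_t-p\|$, and let $E$ be the maximum of $\|x_n-p\|$ over $m-M<n\le m+1$. Then $E\lesssim t^\nu$, so we may assume $\rho>2E$. By (2.2) with $s=0$,

$$\langle v_t,x_{n+1}-z_t\rangle\le\langle v_t,x_{n+1}-p\rangle\le\|v_t\|E .$$

Now sum (2.1) over $m-M<n\le m$. We have $1-q_n^2\ge(1-l)(1-d)t$ and $\|x_n-z_t\|\ge\rho/2$, while the telescoping terms contribute at most $(\rho+E)^2-(\rho-E)^2=4\rho E$. Thus

$$Mt\rho^2\lesssim\rho E+M\delta t^{1+\kappa}E .$$

It follows that $\rho\lesssim t^\nu/\delta+(\delta t^{\kappa+\nu})^{1/2}$, which is the assertion. □

Theorems 3.1 and 3.3 have the following consequence.

**Corollary 3.2** *For power weights, the explicit scheme converges in norm at some polynomial rate if and only if the implicit scheme does.*

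### 3.3 Sharpness of the estimates

In this subsection $C=H$, $\beta_n=0$ and $f\equiv u=x_0$. We begin with the cases in which no loss occurs.

**Example 3.1** Let $H=\mathbb R$, $u=1$ and $W=\operatorname{prox}_g$, where $g(\xi)=\frac\mu{1+\mu}|\xi|^{1+1/\mu}$ and $0<\mu\le1$. The point $\zeta=Wz_t$ solves $\zeta^{1/\mu}=t(1-\zeta)$. So $z_t$ increases with $t$, $z_t\asymp t^\mu$ and $p=0$. Since $W$ preserves order, induction gives $x_n\ge z_{t_n}\gtrsim t_n^\mu$.

In the other examples, one coordinate acts as a clock: it follows the decreasing weights and switches forces on and off in the remaining coordinates.

A *block* consists of integers $k\ge2$ and $M\ge1$, indices $n_1<\dots<n_k$ with $n_{i+1}\ge n_i+2M$, and positive numbers $h,\varepsilon,\rho,\gamma$ with $\varepsilon<1$, such that

(B1) $t_{n_i}-t_{n_i+M}\ge4h$ for $1\le i\le k$;

(B2) $Mt_{n_1}\le1$ and $\varepsilon\le Mh$;

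(B3) $4k\rho\gamma\le h\varepsilon$.

A *chain* is an infinite sequence of blocks in which the successor of each block, marked by primes, satisfies $n_1'\ge n_k+2M$ and $\varepsilon'\le\varepsilon/2$. Every sequence of blocks with $n_1\to\infty$ and $\varepsilon\to0$ contains a chain. For each block of a chain, put

$$\Delta=\frac{\varepsilon-\varepsilon'}k\ge\frac\varepsilon{2k},\qquad a_i=\varepsilon-i\Delta\quad(0\le i\le k),\qquad s_i=\frac{t_{n_i}+t_{n_i+M}}2\quad(1\le i\le k).$$

The intervals $[\varepsilon',\varepsilon]$, together with $0$, make up a compact interval $X$. Let $\Psi:X\to\mathbb R$ be the continuous function with $\Psi(0)=0$ and slope $s_i$ on each $[a_i,a_{i-1}]$. The intervals

$$[s_i-h,s_i+h]\subset(t_{n_i+M},t_{n_i}) \tag{3.8}$$

are disjoint and move downward along the chain, so $\Psi$ is convex. We call $\psi:X\to\mathbb R$ *admissible* if it is convex and, for every block, $\psi-\Psi$ is $h$-Lipschitz on $[\varepsilon',\varepsilon]$. Subgradients are taken with $\psi=+\infty$ outside $X$.

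**Lemma 3.1** *Let $H=\mathbb R\oplus Y$, with points written $x=(x',x'')$, and let $u=(1,0)$. Let $W=SJ$, where $S$ and $J$ are nonexpansive and fix $0$, and $S$ preserves the first coordinate. Suppose that, whenever $Jx=(\xi,w)$, the number $x'-\xi$ is a subgradient at $\xi\in X$ of some admissible function. Write $Jx_n=(\xi_n,w_n)$ and $Jz_t=(\xi(t),w(t))$.*

(a) *For every block and $1\le i\le k$, we have $\xi_n\ge a_{i-1}$ if $n\le n_i$, and $\xi_n\le a_i$ if $n\ge n_i+2M$.*

(b) *For every block and $1\le i<k$, we have $\xi(t_{n_{i+1}})=a_i$.*

(c) *Let $0<\mu\le1$. Suppose that each block has $n_1,n_k+2M\in E_j$ and $\varepsilon=\tau_j^\mu$ for some $j$. If $\|w(t)\|\lesssim\varepsilon$ whenever $\xi(t)\in(\varepsilon',\varepsilon]$, and $w(t)=0$ whenever $\xi(t)=0$, then $\|z_t\|\lesssim t^\mu$.*

*Proof* If $Jx=(\xi,w)$, convexity gives

$$\xi>a_i\ \Longrightarrow\ x'-\xi\ge s_i-h,\qquad\quad \xi<a_{i-1}\ \Longrightarrow\ x'-\xi\le s_i+h. \tag{3.9}$$

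By (B2), $\varepsilon t_{n_1}\le h$. Together with (B1), this yields

$$t(1-a_{i-1})\ge s_i+h\qquad(t\ge t_{n_i}). \tag{3.10}$$

(a) We have $x_0'=1$ and $x_{n+1}'=t_n+(1-t_n)\xi_n$. By (3.9), (3.10) and induction, $x_n'\ge a_{i-1}+s_i+h$ and $\xi_n\ge a_{i-1}$ for $n\le n_i$.

For the second claim, we may assume by induction on the blocks that $\xi_n\le\varepsilon$ for $n\ge n_1$. If $n\ge n_i+M$, then $t_n\le s_i-2h$, so (3.9) gives $\xi_{n+1}\le\max\{a_i,\xi_n-h\}$. The claim follows from $\varepsilon\le Mh$.

(b) We have $z_t'-\xi(t)=t(1-\xi(t))$. Let $t=t_{n_{i+1}}$. Since $t<s_i-h$, (3.9) excludes $\xi(t)>a_i$. Applied with $i+1$, (3.9) and (3.10) exclude $\xi(t)<a_i$.

(c) If $\xi(t)\in(\varepsilon',\varepsilon]$, then (3.9) gives $t\ge s_k-h\ge\tau_{j+1}$, so $\varepsilon\lesssim t^\mu$. Now use $\|z_t\|\le t+\|Jz_t\|$. □

We first let the clock drive a rotation in resonance.

**Lemma 3.2** *Let $0<\mu\le1$. Suppose that, along an infinite set of indices $j$, the epoch $E_j$ contains $r_j\to\infty$ intervals $[m,m+M_j]$, meeting at most in endpoints, with*

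$$M_j(t_m-t_{m+M_j})\ge\tau_j^\mu r_j^2. \tag{3.11}$$

*Then, on a separable Hilbert space, there are a linear isometry $S$ and a maximal monotone operator $B$ with $0\in B0$ such that the following holds. For $W=S(I+B)^{-1}$ and a suitable $u$, we have $\|z_t\|\lesssim t^\mu$, while $\max_{n\in E_j}\|x_n\|\gtrsim r_j\tau_j^\mu$ for infinitely many of these $j$.*

*Proof* Step 1. We choose the blocks. Take $j$ large and drop it from the notation. Put $Q=10^4$ and $k=\lfloor r/Q\rfloor$. For $1\le i\le k$, let $n_i$ be the left endpoint of interval number $(i-1)Q+1$. Then $n_{i+1}-n_i\ge QM$ and $n_k+2M\in E_j$. Set

$$\varepsilon=\tau^\mu,\qquad h=\frac{\varepsilon r^2}{4M},\qquad \rho=\frac{\varepsilon r}{16},\qquad \gamma=\frac\varepsilon M .$$

Conditions (B1)–(B3) follow from (3.11) and $M\tau\le2/r$. Also $\varepsilon r^2\le M\tau\le1$, so $\rho\to0$. Select a chain with $\sum\rho^2<\infty$.

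Step 2. We choose a rotation and forces for each block. If $G\ge QM$, the mean of $1-\cos G\phi$ over $\phi\in[4/(QM),8/(QM)]$ is at least $1/2$. So there is $\phi$ in this interval such that $\chi=e^{\mathrm i\phi}$ satisfies

$$\sum_{i=1}^{k-1}\bigl|1-\chi^{n_{i+1}-n_i}\bigr|\ge\frac{k-1}2 .$$

With $N=n_k$, put

$$\pi_n=\prod_{m=n}^{N-1}(1-t_m),\qquad \Sigma_i=\sum_{n_i<n\le n_{i+1}}\pi_n\chi^{N-n}.$$

For $n_1\le n\le N$, the $\pi_n$ are nondecreasing and lie in $[e^{-4},1]$. Summation by parts gives

$$|\chi-1|\,|\Sigma_i|\ge e^{-4}\bigl|1-\chi^{n_{i+1}-n_i}\bigr|-2(\pi_{n_{i+1}}-\pi_{n_i}).$$

Since $|\chi-1|\le8/(QM)$ and $k$ is large,

$$\sum_{i=1}^{k-1}|\Sigma_i|\ge\frac{QM}8\cdot\frac{e^{-4}k}4\ge5Mk. \tag{3.12}$$

Let $b_0=b_k=0$. For $1\le i<k$, choose $b_i\in\mathbb C$ with $|b_i|=\gamma$ and $b_i\Sigma_i=\gamma|\Sigma_i|$.

Step 3. We define the operators. Let $Y$ be complex $\ell_2$, regarded as a real Hilbert space, with one coordinate for each block. The isometry $S$ preserves the first coordinate of $\mathbb R\oplus Y$ and multiplies the coordinate of each block by its $\chi$. Let $D\subset Y$ be the product of the closed discs with center $0$ and radii $\rho$. It is compact and convex.

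Define a continuous map $b:X\to Y$ with $b(0)=0$ as follows. On $[\varepsilon',\varepsilon]$, only the coordinate of that block is nonzero, and it interpolates the values $b_i$ at the points $a_i$ linearly. Put

$$\mathcal L(\xi,w)=\Psi(\xi)+\langle b(\xi),w\rangle,\qquad(\xi,w)\in X\times D .$$

By (B3), the slope of $\mathcal L(\cdot,w)$ on $[a_i,a_{i-1}]$ differs from $s_i$ by at most $2\gamma\rho/\Delta\le h$. By (3.8), $\mathcal L(\cdot,w)$ is therefore increasing and admissible. Also, $\mathcal L$ is affine in $w$. Its saddle operator

$$B(\xi,w)=\partial_\xi\mathcal L(\xi,w)\times\bigl(N_D(w)-b(\xi)\bigr),$$

where $N_D$ is the normal cone, is monotone [21], and $0\in B0$. For every $x$, the continuous convex-concave function $\mathcal L+\frac12(\xi-x')^2-\frac12\|w-x''\|^2$ has a saddle point on the compact set $X\times D$. Thus $I+B$ is onto and $B$ is maximal monotone. For $J=(I+B)^{-1}$, the relation $Jx=(\xi,w)$ means

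$$x'-\xi\in\partial_\xi\mathcal L(\xi,w),\qquad w=P_D\bigl(x''+b(\xi)\bigr).$$

In particular, Lemma 3.1 applies.

Step 4. We estimate the net. Let $w$ and $b$ be the coordinates of $w(t)$ and $b(\xi(t))$ belonging to one block. Projection onto a disc multiplies by a scalar, so $w=a((1-t)\chi w+b)$ for some $a\in(0,1]$. Since $|1-a(1-t)\chi|\ge\sin\phi$, we get $|w|\le|b|/\sin\phi$. This is zero unless $\xi(t)\in(\varepsilon',\varepsilon)$, and then it is at most $\gamma/\sin\phi\lesssim\varepsilon$. Lemma 3.1(c) gives $\|z_t\|\lesssim t^\mu$.

Step 5. We estimate the iterates. Let $w_n$ and $g_n$ now denote the coordinates of $Jx_n$ and $b(\xi_n)$ belonging to one block. Then $w_n$ is the projection of $(1-t_{n-1})\chi w_{n-1}+g_n$ onto the disc, and $|g_n|\le\gamma$. By Lemma 3.1(a), $g_n=0$ for $n\le n_1$, and $g_n=b_i$ for $n_i+2M\le n\le n_{i+1}$.

If the projection is active at some $n\le N$, then $|w_n|=\rho$. Otherwise $w_N=\sum_{n_1<n\le N}\pi_n\chi^{N-n}g_n$, and (3.12) gives

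$$|w_N|\ge\gamma\sum_{i=1}^{k-1}|\Sigma_i|-4Mk\gamma\ge k\varepsilon .$$

In both cases $\|x_{n+1}\|\ge(1-t_n)|w_n|\gtrsim r\varepsilon$ for some $n$ with $n+1\in E_j$. □

**Theorem 3.4** *Let $0<\mu\le1$ and $\beta_n=0$. In each of the following cases there are a nonexpansive mapping $W$ on a separable Hilbert space and an anchor $f\equiv u=x_0$ with $\|z_t-p\|=O(t^\mu)$ and the stated property.*

(i) *If $0<\nu\le\mu$ and $K_j(\tau_j^\mu)$ is not $O\bigl(\tau_j^{\nu-\mu}\log(1/\tau_j)\bigr)$, then $\limsup_nt_n^{-\nu}\|x_n-p\|=\infty$.*

(ii) *For power weights and $\nu=\min\{\mu,(3\mu+\kappa)/4\}$, we have $\limsup_nt_n^{-\nu}\|x_n-p\|>0$.*

*Proof* (i) Pass to indices $j$ along which $K_j(\tau_j^\mu)\tau_j^{\mu-\nu}/\log(1/\tau_j)\to\infty$, and put $k=K_j(\tau_j^\mu)-1$. Partition $E_j$ from the left into maximal intervals with $\omega(I)\le\tau_j^\mu k^2$. There are at least $k+1$ of them. By maximality, each piece $[m,m')$ except the last satisfies

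$$2(m'-m)(t_m-t_{m'})>\tau_j^\mu k^2 .$$

Sort these pieces by the power $M$ of two with $M/2<m'-m\le M$. There are $O(\log(1/\tau_j))$ classes. In the largest class, keep every second piece, extend it to $[m,m+M]$, and discard the last one. We obtain $r_j$ intervals as in Lemma 3.2, with $k/\log(1/\tau_j)\lesssim r_j\le k/2$. Since $r_j\tau_j^{\mu-\nu}\to\infty$, that lemma proves (i).

(ii) If $\mu\le\kappa$, use Example 3.1. Otherwise put

$$r_j=\bigl\lfloor\delta\tau_j^{(\kappa-\mu)/4}\bigr\rfloor,\qquad M_j=\bigl\lfloor(|E_j|-1)/r_j\bigr\rfloor,$$

and take $r_j$ consecutive intervals. The left side of (3.11) is at least a constant multiple of $\tau_j^\kappa/r_j^2$, so (3.11) holds if $\delta>0$ is small. Lemma 3.2 applies, and $r_j\tau_j^\mu\asymp\tau_j^\nu$. □

Theorems 3.1 and 3.4, Lemma 2.1 and Example 3.1 together give the exact exponent.

**Corollary 3.3** *Let $0<\mu\le1$ and $\beta_n=0$, and let* (C1) *and* (C2) *hold with $c\ge\mu$. Consider the exponents $\nu$ such that $\|z_t-p\|=O(t^\mu)$ implies $\|x_n-p\|=O(t_n^\nu)$ for all Hilbert spaces, nonexpansive mappings, constant anchors and starting points. Their supremum is*

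$$\mu-\limsup_{j\to\infty}\frac{\log K_j(\tau_j^\mu)}{\log(1/\tau_j)}\ \in\ [3\mu/4,\mu].$$

We next show that Theorems 3.2 and 3.3 are sharp.

**Theorem 3.5** *Take power weights and $\beta_n=0$. In each of the following cases there are a proximal mapping $W$ on a separable Hilbert space and an anchor $f\equiv u=x_0$ with the stated properties.*

(i) *For $0<\mu\le1$ and $\nu=\min\{\mu,(5\mu+\kappa)/6\}$:*

$$\|z_t-p\|=O(t^\mu),\qquad \limsup_{n\to\infty}t_n^{-\nu}\|x_n-p\|>0 .$$

(ii) *For $0<\nu\le1$ with $\nu<c$, and $\mu=\min\{\nu,(2\nu+\kappa)/3\}$:*

$$\|x_n-p\|=O(t_n^\nu),\qquad \limsup_{t\to0}t^{-\mu}\|z_t-p\|>0 .$$

*Proof* Example 3.1 and Corollary 3.1 settle the cases $\mu=\nu\le\kappa$, which we now exclude.

Step 1. We associate a convex function with a chain. Let $Y$ be real $\ell_2$, with one coordinate $w^i$ for each interior node $a_i$ ($1\le i<k$) of each block. Put $b_i(\xi)=\rho(1-|\xi-a_i|/\Delta)$ and

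$$g(\xi,w)=\Psi(\xi)+\sum_{\text{blocks}}\ \sum_{i=1}^{k-1}\gamma\bigl(b_i(\xi)-w^i\bigr)_+$$

for $\xi\in X$ and $w\ge0$, with $g=+\infty$ elsewhere. By (B3), $\gamma\rho/\Delta\le h/2$. The slope of $\Psi$ jumps by at least $4h$ at each interior node, and

$$\bigl(b_i(\xi)-w^i\bigr)_++\frac\rho\Delta|\xi-a_i|=\max\Bigl\{\rho-w^i,\ \frac\rho\Delta|\xi-a_i|\Bigr\}$$

is convex. Hence $\Psi$ plus any finite part of the double sum is convex and continuous. The supremum $g$ of these functions is convex and lower semicontinuous.

At most two terms of the sum are nonzero on any $[a_i,a_{i-1}]$, so $g(\cdot,w)$ is admissible for $w\ge0$. The minimizers of $g$ are the points $(0,w)$ with $w\ge0$. Thus $p=0$ for $u=(1,0)$, and Lemma 3.1 applies to $S=I$ and $W=J=\operatorname{prox}_g$.

Minimizing in the single variable $w^i$ gives $w_0^i=0$ and

$$w_n^i=\max\bigl\{y,\ \min\{y+\gamma,\ b_i(\xi_n)\}\bigr\},\qquad y=(1-t_{n-1})w_{n-1}^i. \tag{3.13}$$

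For the net, the same equation holds with $y=(1-t)w^i(t)$. Its solution is

$$w^i(t)=\min\bigl\{\gamma/t,\ b_i(\xi(t))_+\bigr\}. \tag{3.14}$$

Choose $c_0>0$ with $t_n-t_{n+1}\ge4c_0\tau_j^{2+\kappa}$ for all $j$ and $n\in E_j$. Each block below lies in an epoch $E_j$ with $j$ large. We write $\tau=\tau_j$ and take $h=c_0M\tau^{2+\kappa}$, so that (B1) holds.

Step 2. We prove (i). Set

$$\varepsilon=\rho=\tau^\mu,\quad k=\bigl\lfloor\delta\tau^{(\kappa-\mu)/3}\bigr\rfloor,\quad M=\Bigl\lfloor\frac1{3k\tau}\Bigr\rfloor,\quad \gamma=\frac\varepsilon M,\quad n_i=N_j+3M(i-1).$$

Then $M\tau\le1/2$, and $Mh\ge c_0\tau^\kappa/(36k^2)\ge4k\varepsilon$ if $\delta>0$ is small. This gives (B2) and (B3). Select a chain. By (3.14) and Lemma 3.1(c), $\|z_t\|\lesssim t^\mu$.

By (3.13), $0\le w_n^i\le\varepsilon$ for all $n$. For $n_i+2M\le n\le n_{i+1}$ we have $\xi_n=a_i$, and therefore

$$w_n^i\ge\min\{w_{n-1}^i+\gamma/2,\ \varepsilon\}.$$

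Thus $w_{n_{i+1}}^i\ge\varepsilon/2$. Afterwards $w_n^i\ge(1-t_{n-1})w_{n-1}^i$, so at time $n_k$ all $k-1$ coordinates of the block are at least $e^{-4}\varepsilon/2$. Hence $\|x_{n_k+1}\|\gtrsim\varepsilon\sqrt k\asymp\tau^{(5\mu+\kappa)/6}$.

Step 3. We prove (ii). Put $R=\tau^{(\kappa-\nu)/3}$, so that $R\to\infty$ and $\tau R\to0$. Take $k=2$, $n_1=N_j$, $n_2=N_j+2M$, and

$$\varepsilon=\tau^\nu,\qquad M=\Bigl\lceil\frac1{\tau R}\Bigr\rceil,\qquad \rho=(c_0/8)^{1/2}\varepsilon R,\qquad \gamma=\tau\rho .$$

Then $M\tau\to0$, $h\ge c_0\tau\varepsilon R^2$ and $Mh\ge c_0\varepsilon R$, which give (B2) and (B3). Select a chain. At $t=t_{n_2}\le\tau$, Lemma 3.1(b) and (3.14) give $w^1(t)=\rho$. Therefore $\|z_t\|\ge(1-t)\rho\asymp t^{(2\nu+\kappa)/3}$.

By Lemma 3.1(a), $b_1(\xi_n)\le0$ unless $n_1<n<n_1+4M$. By (3.13), the coordinate of this block is thus zero for $n\le N_j$, never exceeds $4M\gamma\lesssim\tau^\nu$, and after the epoch is multiplied by $1-t_{n-1}$ at each step. By (C2),

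$$w_n^1\lesssim t_n^\nu(t_n/\tau)^{c-\nu}\qquad(n\ge N_j).$$

The numbers $\tau$ decrease at least geometrically along the chain. Summing over the blocks with $N_j\le n$ gives $\|w_n\|\lesssim t_n^\nu$.

Finally, consider the first block with $n\le n_2+2M$. We have $\xi_n\le\varepsilon\lesssim t_n^\nu$, by Lemma 3.1(a) for the preceding block or, if there is none, because $\xi_n\in X$. Hence $\|x_{n+1}\|\le t_n+\|Jx_n\|\lesssim t_{n+1}^\nu$. □

**Remark 3.1** For power weights, the losses persist when $\beta_n$ stays away from $0$ and $1$, as required in [1]. Proximal mappings are firmly nonexpansive. In the construction for Theorem 3.4(ii), we may make $S$ firmly nonexpansive by replacing $\chi$ with $\chi\cos\phi$. Indeed, $\phi\lesssim\tau^{3/4}$ there, so the extra factors $(\cos\phi)^{N-n}=1-o(1)$ can be included in $\pi_n$. In all cases we then have $W=\frac13I+\frac23W'$ with $W'$ nonexpansive [22, Chapter 4]. The same iterates satisfy (1.3) for $W'$ with $\beta_n=(1-\alpha_n)/3$, and $z_t$ is the point of the net of $W'$ with parameter $3t/(2+t)$.

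## 4 Applications

We return to problem (1.1). Fix a positive integer $q$. The *halving weights* take the value $2^{-i}$ on a run of $q2^i$ consecutive indices, for $i=1,2,\dots$ in turn. Running Halpern's iteration in stages of constant weight is a familiar device (see, for instance, [23]). The results of Section 3 show that it gains a power of $n$ over power weights in the worst case.

**Theorem 4.1** *Let $W$ be as in Section 1, and let the set* (1.1) *be nonempty. Let $0\le\beta_n\le d<1$ and $\alpha_n=(1-\beta_n)t_n$, where $\{t_n\}$ are the halving weights and $q(1-d)(1-l)\ge1$. Let $p$ be the point of* (1.1) *such that*

$$\langle(I-f)p,y-p\rangle\ge0,\qquad\forall y\in F(T)\cap(A+B)^{-1}0 .$$

*Then, for every $\mu\in(0,1]$, $\|z_t-p\|=O(t^\mu)$ implies $\|x_n-p\|=O(n^{-\mu})$.*

*Proof* The net converges to this $p$ by [1, Theorem 3.1]. Each run contributes at least $(1-d)q$ to $\sum\alpha_n$. So (C2) holds with $c=(1-d)q/\log2$, and $(1-l)c>1$. Each epoch meets at most two runs, so $K_j(\varepsilon)\le2$ for all $\varepsilon$. Apply Theorem 3.1 with $\nu=\mu$, and note that $t_n\asymp1/(n+1)$. □

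With the choices of $B$ in [1, Section 4], this covers the Hartman-Stampacchia variational inequality and the equilibrium problem, each coupled with a fixed point problem.

We finish with the minimum norm problem. Take $C=H=\ell_2$ and $f\equiv0$, so that $p$ is the fixed point of least norm. Let $\mathcal W_\mu$ be the class of nonexpansive mappings $W:H\to H$ that have a fixed point and satisfy $\|z_t-p\|\le t^\mu$ for all $t\in(0,1]$.

**Theorem 4.2** *Let $0<\mu\le1$, and take $x_0=0$ and $\beta_n=0$ in* (1.3).

(i) *With the halving weights for $q=1$, we have $\sup_{W\in\mathcal W_\mu}\|x_n-p\|=O(n^{-\mu})$.*

(ii) *Every deterministic algorithm that evaluates $W$ at $n\ge1$ points has error at least $n^{-\mu}/\sqrt2$ for some $W\in\mathcal W_\mu$.*

(iii) *For any power weights there is $W\in\mathcal W_\mu$ with*

$$\limsup_{n\to\infty}n^{\max\{3\mu/4,\ \mu/(1+\mu)\}}\|x_n-p\|>0 .$$

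*Proof* (i) Taking $t=1$ in the definition of $\mathcal W_\mu$ gives $\|v_0\|=\|x_0-p\|\le1$. The proof of Theorem 4.1 applies, and the constant in Theorem 3.1 is uniform over the class.

(ii) We use the standard resisting oracle (see [10, 24]). Define $\delta$ by $\delta\sqrt{n/2}=n^{-\mu}$. Given the query $y_i$, choose a unit vector $e_i$ orthogonal to $y_1,\dots,y_i,e_1,\dots,e_{i-1}$, and answer

$$\delta e_1+\sum_{j<i}\langle y_i,e_j\rangle e_{j+1}.$$

After the output $y$ is given, choose orthonormal vectors $e_{n+1},\dots,e_{2n}$ orthogonal to $y$ and to all previous vectors. The answers agree with the nonexpansive mapping $Wx=Ux+\delta e_1$, where

$$Ux=\sum_{j<2n}\langle x,e_j\rangle e_{j+1}-\langle x,e_{2n}\rangle e_1 .$$

Its only fixed point is $p=\frac\delta2\sum_{j\le2n}e_j$. Thus $\|p\|=n^{-\mu}$ and $\|y-p\|\ge n^{-\mu}/\sqrt2$.

On the span of the $e_j$, the operator $U$ is orthogonal and $U^{2n}=-I$. So the inverse of $I-(1-t)U$ has norm at most $\min\{1/t,1/\sin(\pi/2n)\}$ there. Consequently,

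$$\|z_t-p\|=t\bigl\|(I-(1-t)U)^{-1}p\bigr\|\le\min\{1,nt\}\,n^{-\mu}\le t^\mu ,$$

and $W\in\mathcal W_\mu$.

(iii) Take the example of Theorem 3.4(ii), extended by zero on an orthogonal complement if it is one-dimensional. After a translation and a dilation it belongs to $\mathcal W_\mu$. In terms of $n$, its exponent is

$$\min\Bigl\{\theta\mu,\ \frac{3\theta\mu+1-\theta}4\Bigr\}.$$

This is at most $\mu/(1+\mu)$ for $\theta\le1/(1+\mu)$. On $[1/(1+\mu),1]$ it is affine in $\theta$, with endpoint values $\mu/(1+\mu)$ and $3\mu/4$. □

**Remark 4.1** (1) The halving weights do not depend on $\mu$. One explicit scheme is therefore optimal in order on all the classes $\mathcal W_\mu$ at once.

(2) We have treated a fixed mapping $W$, and hence a constant step size $\lambda$. The variable step sizes allowed in [1] are not covered. For general weights, a logarithm separates the sufficient condition (3.1) from the necessary condition in Theorem 3.4(i). Corollary 3.1 and Theorem 3.4(ii) leave no such gap for power weights.
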